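# Limits of equal coding in populations of ON and OFF neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

The Equal Coding Theorem asserts that the maximal information carried by a population of monotonic neurons does not depend on its division into ON and OFF cells. It has been stated for graded activation functions and arbitrary spiking noise. Here we determine how far it extends within its original model, which has independent noise, zero spontaneous rates and non-overlapping dynamic ranges. We show that the equal coding formula is always an upper bound, and we give a necessary and sufficient condition for equality. The condition holds for all noise with monotone likelihood ratios, including Poisson, binomial and geometric noise, because of sharp lower bounds on how often an optimal neuron uses its two extreme rates. It fails for zero-inflated Poisson noise at high rates, where two ON cells carry more information than an ON–OFF pair. For identical neurons with any noise, we prove that splitting a homogeneous population loses less than one bit and gains at most a quarter of a bit. For two neurons, the best possible constants are one bit and about 0.197 bits. Finally, we derive the law that replaces the formula in large populations, and the largest amount by which the two can differ.

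## I. Introduction

Sensory systems often divide a single stimulus variable among many neurons. ON cells raise their firing rate as the stimulus grows, and OFF cells lower it. Efficient coding theory asks which division conveys the most information when spikes are noisy and firing rates are limited [1]. For binary Poisson neurons, all ON–OFF mixtures of a given size turn out to perform equally well [2,3]. This result is known as the Equal Coding Theorem.

Binary neurons cease to be optimal at high spike counts, where the best activation function has several steps [4,5]. Shao, Meister and Gjorgjieva [6] therefore studied activation functions of any shape. They concluded that, for any noise and any mixture, $N$ identical neurons carry the maximal information

$$I_N=\log\left[1+N\left(e^{I_1}-1\right)\right],\tag{1}$$

where $I_1$ is the maximal information of one neuron. Their derivation sets the derivatives of the information to zero and solves for the probabilities of the stimulus intervals. It does not check that these probabilities are nonnegative. For binary neurons the signs can be read from the explicit solution. For graded neurons they depend on the single-neuron optimum, which has no known closed form even for Poisson noise.

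What must be known about that optimum? We will see that the signs depend only on the probabilities of the zero rate and the maximal rate. For channels with two inputs, Majani and Rumsey showed that both optimal probabilities are at least $1/e$ [7]. For the Poisson channel, both extreme rates are used [8]. Dytso, Barletta and Shamai bounded their probabilities above by $e^{-I_1}$. They bounded the probability of the maximal expected count $R$ below by $\exp[-O(R\log^2R)]$, and proposed improving this [9]. The Poisson optimum has since been studied in more detail [10]. The population problem calls for lower bounds with precise constants, valid at every rate and for a whole class of noise.

Here, we prove such bounds for all noise with monotone likelihood ratios, and use them to establish Eq. 1 for this class. We then show that for general noise both Eq. 1 and the equality of mixtures are false. We bound the size of each failure and construct examples that show how far the bounds can be improved.

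## II. Theoretical framework

We use the model of Ref. [6]:

(i) A scalar stimulus with a probability density is encoded by $m$ ON and $k$ OFF neurons with monotonic activation functions, and $N=m+k$.

(ii) The expected spike count $r$ of each neuron ranges from $0$ to a maximum $R>0$.

(iii) The dynamic ranges, on which $0<r<R$, do not overlap.

(iv) The OFF dynamic ranges lie below the ON dynamic ranges.

Given the stimulus, the spike counts are independent and have laws $L_r=L(\cdot,r)$ on $\{0,1,2,\dots\}$. By *any noise* we mean any such family in which $L_r$ has mean $r$ and each $L(n,\cdot)$ is continuous. In particular, $L_0=\delta_0$ and $q=L(0,R)<1$. All neurons share $L$ and $R$ unless stated otherwise.

Under (i)–(iv), the vector of expected counts moves along a staircase of $N$ segments. Starting from the silent state, the ON neurons rise from $0$ to $R$ one after another. The OFF neurons do the same in the opposite direction. Of two neurons of the same type, we call the one that rises first the *inner* neuron. The $N-1$ points where two segments meet are the *junctions*.

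Every probability distribution on the staircase is produced by monotonic activation functions, through a quantile transformation. The maximal information $I_{m,k}$ is therefore the capacity of the channel whose inputs are the points of the staircase. We write $I_1=I_{1,0}$. We never assume that an optimal distribution is discrete.

If a channel has capacity $C$ and $p$ is an optimal input distribution, we call $w=e^Cp$ an *optimal weight*. Logarithms are natural, $H$ is entropy, and $h$ is binary entropy. Two functions recur:

$$b(q)=(1-q)q^{q/(1-q)}=e^{-h(q)/(1-q)},\qquad \Lambda(\alpha,\beta)=(\alpha+\beta)\,h\!\left(\frac{\alpha}{\alpha+\beta}\right).\tag{2}$$

Both are extended by continuity. A binary neuron whose active state is silent with probability $q$ has capacity $\log[1+b(q)]$ [3]. If a response occurs jointly with two alternatives with probabilities $\alpha$ and $\beta$, it contributes $\Lambda(\alpha,\beta)$ to their conditional entropy.

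## III. Results

### A. Monotone likelihood ratios force a single neuron to use both extreme rates

The noise has *monotone likelihood ratios* if

$$L(n,r)L(n',r')\ge L(n',r)L(n,r')\qquad\text{for all } n<n',\ r<r'.\tag{3}$$

A higher count then never favors a lower rate. Eq. 3 holds whenever $L(n,r)\propto c_n\theta(r)^n$ with $\theta$ increasing. This covers negative binomial noise and the three families simulated in Ref. [6]: Poisson, binomial and geometric.

**Theorem 1.** *If the noise has monotone likelihood ratios, every optimal weight of a single neuron satisfies*

$$1-\frac1e\le w\{0\}\le1,\qquad \frac1e\le w\{R\}\le 1.\tag{4}$$

*Neither lower constant can be increased.*

The upper bounds are known [9]. The lower bounds are proved in Supplemental Material 2. The main step is a single-crossing argument, of the kind used in total positivity [11], which reduces the problem to the two-input inequality of Ref. [7].

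For Poisson noise, $e^{I_1}\sim\sqrt{2R/(\pi e)}$ as $R\to\infty$ [12]. Each extreme rate therefore has probability of exact order $R^{-1/2}$.

### B. The population formula holds exactly when a junction condition is met

In this subsection, neuron $i$ may have its own noise, maximal count $R_i$ and capacity $C_i$. We fix any assignment of types and any order of the dynamic ranges.

**Theorem 2.** *For any noise,*

$$I_{m,k}\le\log\Big[1+\sum_{i=1}^N\big(e^{C_i}-1\big)\Big].\tag{5}$$

*Equality holds if and only if the neurons have optimal weights $w_i$ such that*

$$\begin{aligned}w_i\{R_i\}+w_j\{0\}&\ge1&&\text{when } j \text{ is the outer neighbor of } i,\\ w_i\{0\}+w_j\{0\}&\ge1&&\text{when } i,j \text{ are the innermost ON and OFF neurons.}\end{aligned}\tag{6}$$

*In that case, the optimal weights of the population are exactly the nonnegative measures*

$$w=\sum_{i=1}^N w_i-\sum_{\text{junctions }J}\delta_J,\tag{7}$$

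*where $w_i$ is an optimal weight of neuron $i$, placed on its segment.*

The proof is in Supplemental Material 3. For identical neurons with $w\{0\}>0$, the interval denoted by $p_M$ in Ref. [6] is a positive multiple of $w\{R\}+w\{0\}-1$. Eq. 6 thus supplies the missing sign conditions.

By Theorem 1, the left sides of Eq. 6 are at least $1/e+(1-1/e)=1$ and $2-2/e>1$. The sharp constants are exactly large enough for the first condition.

**Corollary.** *If every neuron has monotone likelihood ratios, Eq. 5 is an equality for all maximal rates, all mixtures and all orders of the neurons.*

Ref. [6] observed numerically that identical neurons in an optimal population have the same number of steps, and left the proof open. Under Eq. 3, this follows whenever the single-neuron optimum is unique. By Eq. 7, all neurons then have the same intermediate levels. They all use $0$ and $R$, because the silent state and the outer ends of the staircase have positive weight. Uniqueness holds for Poisson and geometric noise. For these, the optimal count distribution is unique, and its factorial moments determine all moments of $r$.

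### C. Equal coding fails for zero-inflated Poisson noise

Suppose that a Poisson neuron fails to respond in a fraction $\sigma\in(0,1)$ of the coding windows:

$$L_r=\sigma\,\delta_0+(1-\sigma)\,\mathrm{Poisson}\!\left(\frac{r}{1-\sigma}\right).\tag{8}$$

This noise is analytic in $r$, and the count increases stochastically with $r$. It meets all the assumptions of Ref. [6].

**Theorem 3.** *For the noise in Eq. 8 and all sufficiently large $R$, Eq. 1 fails for every $N\ge2$ and every mixture. Moreover,*

$$\liminf_{R\to\infty}\,(I_{2,0}-I_{1,1})\ge\tfrac12\left[\Lambda(\sigma,\sigma)-\Lambda(\sigma,\sigma^2)\right]>0.\tag{9}$$

The proof is in Supplemental Material 4. At $\sigma=1/2$, the bound exceeds $0.15$ bits. When the active member of an ON–OFF pair fails, nothing is learned about the stimulus. When the outer member of an ON–ON pair fails, its saturated partner can still signal that the stimulus was high.

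### D. Splitting loses less than one bit and gains at most a quarter of a bit

**Theorem 4.** *For identical neurons with any noise, and all $m,k\ge1$,*

$$-\tfrac14\log2\ \le\ I_{N,0}-I_{m,k}\ <\ \log 2.\tag{10}$$

*If $m=k$, the lower bound improves to $-\kappa$, where*

$$\kappa=\max_{0\le\sigma\le1}\big\{(1-\sigma)\log2-\log[1+b(\sigma)]\big\}\approx0.197\text{ bits}.\tag{11}$$

*Over all noise and all $R$, the infimum of $I_{2,0}-I_{1,1}$ is $-\kappa$ and the supremum is $\log2$.*

**Proof.** The lemma in Supplemental Material 3, applied to two homogeneous populations, gives

$$e^{I_{N,0}}\le e^{I_{m,0}}+e^{I_{k,0}}-1\le2e^{I_{m,k}}-1 .$$

This proves the upper bound.

For the lower bound, divide an optimal mixed code into an ON part and an OFF part, with probabilities $x$ and $1-x$. Let $I_A$ and $I_B$ be the informations conditional on each part. Let $\alpha$ and $\beta$ be the joint probabilities of each part and a silent response. Any spike identifies the part, so

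$$I_{m,k}=xI_A+(1-x)I_B+h(x)-\Lambda(\alpha,\beta).\tag{12}$$

Now turn the OFF neurons into ON neurons and place them outside the original ON neurons. This preserves $I_A$ and $I_B$. By recording only whether the outer group fires, we see that the entropy of the part given the response is at most $\Lambda(x,\beta)$. The opposite order gives $\Lambda(1-x,\alpha)$. Hence

$$I_{m,k}-I_{N,0}\le\min\{\Lambda(x,\beta),\Lambda(1-x,\alpha)\}-\Lambda(\alpha,\beta).\tag{13}$$

The right side vanishes if $\alpha\beta=0$. Otherwise, put $\theta=\alpha/(\alpha+\beta)$. For every $u\in(0,1)$ we have

$$\Lambda(x,\beta)\le-\beta\log u-x\log(1-u),\qquad \log u\,\log(1-u)\le\log^22 .$$

Taking $u=16^{-\theta}$, and then arguing symmetrically, gives

$$\theta\Lambda(x,\beta)\le\Big[4\theta^2\beta+\frac x4\Big]\log2,\qquad(1-\theta)\Lambda(1-x,\alpha)\le\Big[4(1-\theta)^2\alpha+\frac{1-x}4\Big]\log2 .$$

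The minimum in Eq. 13 is at most the sum of the left sides. It is therefore at most $[4(\alpha+\beta)\theta(1-\theta)+\frac14]\log2$. The standard inequality $h(\theta)\ge4\theta(1-\theta)\log2$ now gives Eq. 10.

If $m=k$, concavity of the information lets us take the mixed code to be symmetric. Eq. 12 becomes $I_{m,m}=I_A+(1-\sigma)\log2$, where $\sigma$ is the probability of silence. In the homogeneous code we may choose $x$ anew, which gives $I_{2m,0}\ge I_A+\log[1+b(\sigma)]$. This proves the bound $-\kappa$. Sharpness is shown in Section III.F. ∎

### E. The maximal information of a large population with any noise

For a distribution $p$ on $[0,R]$, let $I(p)$ be the information of one neuron and $\sigma_p$ its probability of silence. Define

$$a_*=\max_{p:\ p\{R\}\ge\sigma_p}\exp\frac{I(p)-h(\sigma_p)}{1-\sigma_p}.\tag{14}$$

The constraint arises because the stimuli at which an outer neuron stays silent all saturate its inner neighbor.

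**Theorem 5.** *For identical neurons with any fixed noise and fixed $R$,*

$$e^{I_{m,k}}=Na_*+O(1)\qquad(N\to\infty),\tag{15}$$

*uniformly over the mixtures. With $q=L(0,R)$,*

$$\frac{b(q)}{1+b(q)}\,e^{I_1}\ \le\ a_*\ \le\ e^{I_1}-1 .\tag{16}$$

*Eq. 1 therefore exceeds the true information by an amount that tends to $\log[(e^{I_1}-1)/a_*]$. For each $q\in[0,1)$, the supremum of this limit over all noise and all $R$ with $L(0,R)=q$ is exactly $\log[1+1/b(q)]$.*

Eqs. 15 and 16 are proved in Supplemental Material 5. For fixed noise, all mixtures agree up to $O(1/N)$, but their common value need not be that of Eq. 1. The discrepancy can approach one bit even if a saturated neuron always fires. Its supremum diverges as $q\to1$.

### F. Burst noise shows that the bounds are sharp

One family of examples proves the sharpness claims of Theorems 4 and 5. Fix $0\le q<\sigma<1$ and an integer $K\ge2$. Let

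$$\begin{aligned}P_0&=\delta_0,\\ P_j&=\sigma\delta_0+(1-\sigma)\delta_{B+j}\qquad(j=1,\dots,K),\\ P_{K+1}&=q\delta_0+(1-q)\,\mathrm{Uniform}\{B+1,\dots,B+K\}.\end{aligned}\tag{17}$$

For a large enough integer $B$, the means of these laws are strictly increasing. We define $L_r$ by linear interpolation between them, and take $R$ to be the mean of $P_{K+1}$. Intermediate rates thus encode the stimulus in the size of a burst, while the maximal rate produces bursts of random size.

In Supplemental Material 6 we show that, as $K\to\infty$,

$$I_{m,k}-(1-\sigma)\log K\ \longrightarrow\ G_{m,k}(\sigma,q).\tag{18}$$

Here $G_{m,k}$ is the capacity of a channel with $N$ inputs, whose output records only which neurons fire. At input $j$, neuron $j$ fires with probability $1-\sigma$. The inner neurons of the same type fire independently with probability $1-q$, and all others are silent.

For an ON–OFF pair this is an erasure channel, so $G_{1,1}=(1-\sigma)\log2$. We compare it with an ON–ON pair in two limits.

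- As $q\uparrow\sigma$, the inner neuron becomes uninformative and $G_{2,0}\to\log[1+b(\sigma)]$. Optimizing $\sigma$ makes $I_{2,0}-I_{1,1}$ approach $-\kappa$.
- For $q=0$ and $\sigma\uparrow1$, the inner neuron identifies the input. Then $G_{2,0}\to\log2$ and $G_{1,1}\to0$, so $I_{2,0}-I_{1,1}$ approaches one bit.

For $\sigma=1/[1+b(q)]$ and large $K$, we show in the same section that

$$I_1=(1-\sigma)\log K,\qquad e^{I_{m,k}}\le e^{I_1}\,\frac{1+Nb(q)}{1+b(q)}\quad\text{for all } m,k .\tag{19}$$

The lower bound in Eq. 16 is therefore attained with arbitrarily large $I_1$. This completes Theorem 5.

Finally, for fixed $N$, every $G_{m,k}$ tends to zero as $q\to1$. Thus $N$ neurons can improve on one neuron by an arbitrarily small amount, while Eq. 1 predicts a gain of almost $\log N$. All these extremes are also approached by noise that is polynomial in $r$ (Supplemental Material 6), so analyticity does not exclude them.

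## IV. Discussion

For binary neurons, equal coding holds with any noise [6]. For graded neurons, we have shown that its validity depends on the noise. The solution of Ref. [6] joins copies of the single-neuron optimum, and each junction uses up one unit of weight. Monotone likelihood ratios guarantee that this unit is available, so that solution is correct for the usual spike-count models. Random response failures can remove all weight from the zero rate, and then the copies cannot be joined.

The bounds also limit what information alone can explain about ON–OFF splitting. In this model, no choice of noise lets a mixed population of identical neurons outperform a homogeneous one by more than a quarter of a bit. A larger advantage must come from elsewhere, for example from the lower spike cost emphasized in Refs. [2,3,6].

We have determined the exact range of $I_{N,0}-I_{m,k}$ only for $N=2$. Burst noise with $q=0$ and $\sigma\to1$ gives the homogeneous population an advantage approaching $\log[N/(N-1)]$. We do not know whether this is the maximum for $N>2$. Our results also do not cover overlapping dynamic ranges, spontaneous firing or correlated noise.

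---

# Supplemental Material

## 1. Optimality conditions

Consider a channel with response laws $W_x$ and capacity $C$. Entropy is bounded and continuous on count distributions with bounded mean, so the capacity is attained for all the channels used here.

For a finite input measure $w$, write $wW=\int W_x\,dw$. For a finite measure $\mu$ on responses, write $|\mu|$ for its mass and $D(P\|\mu)=\sum P\log(P/\mu)$. We call $\mu$ a *certificate* if $D(W_x\|\mu)\le0$ for all $x$. An input with equality is a *contact point*.

The classical optimality condition [13] states that $p$ is optimal if and only if $D(W_x\|pW)\le I(p)$ for all $x$. Equality then holds $p$-almost everywhere. We combine it with the identity

$$\int D(W_x\|\mu)\,dp=I(p)+D\big(pW\,\big\|\,\mu/|\mu|\big)-\log|\mu|\tag{S1}$$

to obtain three facts.

**(F1)** Every certificate has mass at least $e^C$. Exactly one has mass $e^C$, and it equals $wW$ for every optimal weight $w$. We call it the minimal certificate.

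**(F2)** A nonzero measure $w\ge0$ is an optimal weight if and only if $wW$ is a certificate and $w$ is concentrated on its contact points.

**(F3)** If $w$ is an optimal weight and a set $E$ of inputs has capacity $C(E)$, then $w(E)\le e^{C(E)}$. In particular, every atom is at most $1$. If $w\{x\}=1$, then $wW=W_x$ on the support of $W_x$.

To verify (F3), let $p_E$ be the normalized restriction of $w$ to $E$. Since $wW\ge w(E)\,p_EW$,

$$0=\int_E D(W_x\|wW)\,dw\le w(E)\,[I(p_E)-\log w(E)].$$

The last assertion follows from $wW\ge W_x$ and $D(W_x\|wW)=0$.

If an input produces silence with certainty, every certificate has $\mu(0)\ge1$. That input is a contact point exactly when $\mu(0)=1$.

## 2. The weights of the extreme rates

We prove Theorem 1. Let $w$ be an optimal weight, $\mu=wL$, and $\mathcal K$ the set of contact points. The upper bounds follow from (F3).

### 2.1 The zero rate

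For $x\in\mathcal K$ with $x>0$, put $y=L(0,x)<1$ and $z_x=\int_{[x,R]}L(0,r)\,dw$. We claim that $z_x\le1/e$.

If $y=0$, Eq. 3 gives $L(0,r)=0$ for all $r\ge x$, so $z_x=0$. We may therefore assume that $y$ and $z_x$ are positive. Eq. 3 gives $\mu(n)\ge L(n,x)z_x/y$ for $n\ge1$. Together with $\mu(0)\ge1$, this yields

$$0=D(L_x\|\mu)\le y\log y+(1-y)\log(y/z_x).$$

Hence $z_x\le y^{1/(1-y)}\le1/e$.

The intervals $[x,R]$ are nested and cover $\mathcal K\setminus\{0\}$. Thus $\int_{(0,R]}L(0,r)\,dw\le1/e$, and

$$w\{0\}\ge\mu(0)-1/e\ge1-1/e.$$

### 2.2 An inequality for two inputs

The following inequality underlies the theorem of Majani and Rumsey [7]. We include a proof. If $P\ne V$ are probability distributions and $0\le\varepsilon\le1/e$, then

$$D\big(V\|(1-\varepsilon)P+\varepsilon V\big)>D\big(P\|(1-\varepsilon)P+\varepsilon V\big).\tag{S2}$$

Let $\rho=V/P$ on the support of $P$, and let $v=1-\mathbb E_P\rho\ge0$. The left side minus the right side equals

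$$\mathbb E_P\Big[(\rho-1)\Big(\int_0^1\log[1+s(\rho-1)]\,ds-\log[1+\varepsilon(\rho-1)]\Big)\Big]+v\Big(\log\frac1\varepsilon-1\Big).$$

The last term is nonnegative, and is read as zero when $v=0$.

For $\rho>1$, the function $u\mapsto\log[1+e^u(\rho-1)]$ is strictly convex, and $\int_0^1\log s\,ds=-1$. The integral therefore exceeds $\log[1+(\rho-1)/e]$. For $\rho<1$, strict concavity in $s$ makes the integral smaller than $\log[1+(\rho-1)/2]$. In both cases the expression under the expectation is positive. Since $\rho$ is not identically $1$, Eq. S2 follows.

### 2.3 The maximal rate

Fix $x\in\mathcal K$ with $x<R$, and put $\tau=w((x,R])$. Suppose for a contradiction that $\tau<1/e$.

Let $P=L_x$ and $U=\int_{[0,x]}L_r\,dw$. Let $V$ be the $w$-average of $L_r$ over $(x,R]$, or $V=L_R$ if $\tau=0$. Then $\mu=U+\tau V$, and $D(V\|\mu)\le0$ by convexity. Also $V\ne P$, because $V$ has the larger mean.

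By Eq. 3, on the support of $P$ the ratio $g=U/P$ is nonincreasing and $\rho=V/P$ is nondecreasing. At a count outside that support, $U$ and $V$ cannot both be positive. To see this, apply Eq. 3 to that count and any count in the support of $P$.

The continuous function $c\mapsto\mathbb E_P\log(c+\tau\rho)$ is nonpositive at $c=1-\tau$, by Jensen's inequality. It is nonnegative at $c=1$. Choose a zero $c\in[1-\tau,1]$ and set $\mu'=cP+\tau V$. Then $D(P\|\mu')=0=D(P\|\mu)$. Consequently

$$\phi=\log\frac{\mu}{\mu'}=\log\frac{g+\tau\rho}{c+\tau\rho}\qquad\text{satisfies}\qquad\mathbb E_P\phi=0 .$$

The sign of $\phi$ is that of $g-c$. Either $\phi$ vanishes identically, or it is nonnegative before some count $n_0$ and negative from $n_0$ on. In the second case, $\rho\phi\le\rho(n_0)\phi$ throughout the support of $P$. In both cases, $\mathbb E_P[\rho\phi]\le0$.

Outside the support of $P$, we have $\mu=\mu'$ wherever $V>0$. Therefore

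$$D(V\|\mu')=D(V\|\mu)+\mathbb E_P[\rho\phi]\le0=D(P\|\mu').$$

This contradicts Eq. S2 with $\varepsilon=\tau/(c+\tau)\le\tau$.

We have shown that $w((x,R])\ge1/e$ for every $x\in\mathcal K\setminus\{R\}$. This set of $x$ is nonempty, since it contains $0$. The intersection of the nested intervals $(x,R]$ contains no contact point other than possibly $R$. Hence $w\{R\}\ge1/e$.

For sharpness, take Bernoulli noise $L(1,r)=r$ with $R=1-q$. By (F2), the weight with $w\{R\}=q^{q/(1-q)}$ and $w\{0\}=1-q^{1/(1-q)}$ is optimal, with certificate $(1,b(q))$. These two atoms tend to $1/e$ and $1-1/e$ as $q\to1$. ∎

## 3. A lemma that joins two populations

Let channel $A$ have laws $W_x$ and a marked input $*$ with law $P$. Let channel $B$ have laws $V_u$ and an input $0$ with $V_0=\delta_0$. The *joined channel* has inputs $(x,0)$ and $(*,u)$, with laws $W_x\otimes\delta_0$ and $P\otimes V_u$. Its junction is $J=(*,0)$.

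**Lemma.** *The joined channel satisfies $e^C\le e^{C_A}+e^{C_B}-1$. Equality holds if and only if there are optimal weights with $w_A\{*\}+w_B\{0\}\ge1$. Its optimal weights are then exactly the measures $w_A+w_B-\delta_J$ formed from such pairs.*

**Proof.** Let $\mu_A,\mu_B$ be the minimal certificates, and set

$$\mu=\mu_A\otimes\delta_0+P\otimes(\mu_B-\delta_0).\tag{S3}$$

Put $\zeta=\mu_B(0)\ge1$, and let $f=\mu_A/P$ on the support of $P$. Then $\mathbb E_P\log f\ge0$. By concavity of the logarithm,

$$\Delta:=\mathbb E_P\log\frac{f+\zeta-1}{\zeta}\ge\frac1\zeta\,\mathbb E_P\log f\ge0 .$$

Direct calculation gives

$$D(W_x\otimes\delta_0\|\mu)=D\big(W_x\|\mu_A+(\zeta-1)P\big)\le D(W_x\|\mu_A)\le0,\tag{S4}$$

$$D(P\otimes V_u\|\mu)=D(V_u\|\mu_B)-V_u(0)\Delta\le0 .\tag{S5}$$

Thus $\mu$ is a certificate of mass $e^{C_A}+e^{C_B}-1$, which proves the bound.

*Sufficiency.* Suppose $w=w_A+w_B-\delta_J\ge0$. Its response measure is $\mu$, so by (F2) we need only check contact. Since atoms are at most $1$, one of three cases applies.

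- Both marked atoms are positive. Then $\zeta=1$ and $\Delta=0$, so Eqs. S4 and S5 preserve contact.
- $w_B\{0\}=1$. By (F3), $\zeta=1$ and $V_u(0)=0$ for $w_B$-almost every $u\ne0$. Contact is again preserved. The junction has weight $w_A\{*\}$ and is covered by Eq. S4.
- $w_A\{*\}=1$. By (F3), $f=1$ and $\Delta=0$. Also, $W_x$ and $P$ have disjoint supports for $w_A$-almost every $x\ne*$. Contact is preserved. The junction has weight $w_B\{0\}$ and is covered by Eq. S5.

*Necessity.* Suppose equality holds, and let $w$ be an optimal weight. By (F1), its response measure is $\mu$. Let $v_B$ be the part of $w$ with $u\ne0$, let $v_A$ be the rest, and put $z=\int V_u(0)\,dv_B$. Comparison with Eq. S3 shows that the signed measures

$$w_A=v_A+(1+z-\zeta)\delta_*,\qquad w_B=v_B+(\zeta-z)\delta_0$$

have responses $\mu_A$ and $\mu_B$. Also $w=w_A+w_B-\delta_J$. Equality in Eqs. S4 and S5 shows that $v_A$ and $v_B$ lie on contact points of $\mu_A$ and $\mu_B$, and that $z\Delta=0$.

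If $\zeta=1$, then $w_A=v_A+z\delta_*$ is nonnegative. When $z>0$, the equation $\Delta=0$ makes $*$ a contact point. Hence $w_A$ is optimal, and (F3) gives $z\le1$. So $w_B$ is nonnegative, and it is optimal because $0$ is a contact point.

If $\zeta>1$, equality in Eq. S4 forces $v_AW$ to vanish on the support of $P$. Thus $f\equiv1+z-\zeta$, and $\mathbb E_P\log f\ge0$ gives $z\ge\zeta$. Now $z\Delta=0$ and $\Delta=\log(z/\zeta)$ give $z=\zeta$ and $f=1$. By (F2), $w_A=v_A+\delta_*$ and $w_B=v_B$ are optimal. ∎

**Proof of Theorem 2.** Join the neurons one at a time, proceeding outward on each side. The lemma gives Eq. 5. Equality at the end forces equality at every step, and so gives the decomposition in Eq. 7. Its nonnegativity is Eq. 6. Conversely, under Eq. 6 the corresponding measure for each partial population is nonnegative. The lemma shows inductively that each is optimal. ∎

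## 4. Zero-inflated Poisson noise

We prove Theorem 3. Let $R'=R/(1-\sigma)$. Let $C$, $p$ and $Q$ be the capacity, optimal input and optimal count distribution of the ordinary Poisson channel on $[0,R']$. Then $C\to\infty$ as $R\to\infty$ [12]. Since $0$ is a contact point, $Q(0)=e^{-C}\to0$.

Use the Poisson intensities drawn from $p$ with the noise of Eq. 8. If the decoder were told which windows had failed, the information would be $(1-\sigma)C$. The entropy of the failure indicator given the count is $\Lambda(\sigma,(1-\sigma)Q(0))=o(1)$. This code therefore carries $(1-\sigma)C-o(1)$, and $I_1\to\infty$.

Once $I_1>\log(1/\sigma)$, the minimal certificate has $\mu(0)\ge\sigma e^{I_1}>1$. Hence $w\{0\}=0$ for every optimal weight. Also $w\{R\}<1$, since otherwise (F3) and the full support of $L_R$ would give $I_1=0$. Every junction violates Eq. 6, which proves the first claim.

In an ON–OFF pair, at most one neuron has a positive rate. The response can thus be obtained by erasing the whole response of an ordinary Poisson pair with probability $\sigma$. By Eq. 5,

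$$I_{1,1}\le(1-\sigma)(C+\log2).\tag{S6}$$

For an ON–ON pair, choose either segment with probability $1/2$ and use the code above on it. Put $Q'=\sigma\delta_0+(1-\sigma)Q$. The segment is ambiguous only when the outer neuron is silent, so

$$I_{2,0}\ge(1-\sigma)C-o(1)+\log2-\frac12\sum_{n\ge0}\Lambda\big(Q'(n),\,Q'(0)L(n,R)\big).\tag{S7}$$

The term $n=0$ tends to $\Lambda(\sigma,\sigma^2)$. It remains to show that the sum of the other terms tends to zero.

Fix $d>0$. Poisson laws with means in $[R'-2d\sqrt{R'},R']$ have divergence at most $4d^2$ from $\mathrm{Poisson}(R')$. By (F3), this interval has $p$-probability at most $e^{4d^2-C}$. Consider the event $n\ge R'-d\sqrt{R'}$. By Chebyshev's inequality, it has probability at most $d^{-2}+o(1)$ under $Q$, and at least $1-d^{-2}$ under $\mathrm{Poisson}(R')$.

The function $\Lambda$ is nondecreasing, concave and homogeneous, and hence superadditive. Grouping the counts by this event bounds the terms with $n\ge1$ by $2\Lambda(d^{-2},1)+o(1)$. This is arbitrarily small for large $d$. Subtracting Eq. S6 from Eq. S7 gives Eq. 9. ∎

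## 5. Large populations with any noise

### 5.1 The recursion and its constraints

We use the recursion over silent neurons from Refs. [3,6], keeping its sign constraints. Let $\eta(s)=s-s\log s$, so that $\max_{s\ge0}[\eta(s)+cs]=e^c$. For a finite input measure, define

$$\Phi(w)=\sum_y\eta\big((wW)(y)\big)-\int H(W_x)\,dw .$$

For a probability distribution $p$, we have $\Phi(sp)=\eta(s)+sI(p)$. Hence $\max\Phi=e^C$. For a finite measure $v$ on $[0,R]$, define

$$\Psi(v)=\sum_{n\ge1}\eta\big((vL)(n)\big)-\int H(L_r)\,dv,\qquad z(v)=(vL)(0),\qquad t(v)=v\{R\}.$$

Join one neuron to a channel $A$, and split $w=v_A+v_B$ as in Section 3. The identities $\sum_y\eta(sP(y))=\eta(s)+sH(P)$ and $H(P\otimes L_r)=H(P)+H(L_r)$ give

$$\Phi(w)=\Phi_A\big(v_A+z(v_B)\delta_*\big)+\Psi(v_B).$$

Removing the neurons from the outside inward, we obtain

$$e^{I_{m,k}}=\max\Big[\eta(z_0)+\sum_{i=1}^N\Psi(v_i)\Big].\tag{S8}$$

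The maximum is subject to two constraints. First, $z(v_j)\le t(v_i)$ whenever $j$ is the outer neighbor of $i$. Second, $z_0$ is at least the sum of $z(v_i)$ over the one or two innermost neurons.

Conversely, every feasible family comes from a nonnegative $w$. Discard any atoms of the $v_i$ at $0$, which do not affect $\Psi$. Then use the slacks in the constraints as the weights of the junctions and the silent state.

### 5.2 The growth rate

Maximizing $\Psi(sp)$ over $s$ gives the exponential in Eq. 14. Therefore

$$a_*=\max\{\Psi(v):z(v)\le t(v)\}.$$

The maximum is attained at some $v^*$. Indeed, the constraint in Eq. 14 is weakly closed, and it keeps $\sigma_p$ away from $1$ because it implies $1-\sigma_p\ge(1-q)\sigma_p$.

Taking all $v_i=v^*$ and $z_0=2z(v^*)$ in Eq. S8 gives

$$e^{I_{m,k}}\ge Na_*+\eta(2z(v^*)).$$

For the reverse bound, consider $F(s)=\sup\{\Psi(v):z(v)-t(v)\le s\}$. This function is concave and nondecreasing, and $F(0)=a_*$. It is nowhere $-\infty$, since large multiples of $\delta_R$ are feasible. It therefore has a supergradient $\lambda\ge0$ at $0$, so that

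$$\Psi(v)\le a_*+\lambda[z(v)-t(v)]\qquad\text{for all } v.$$

The constraints in Eq. S8 imply $\sum_i[z(v_i)-t(v_i)]\le z_0$. Hence

$$e^{I_{m,k}}\le Na_*+\max_{z_0}\,[\eta(z_0)+\lambda z_0]=Na_*+e^\lambda .$$

This proves Eq. 15.

### 5.3 Bounds on the growth rate

The upper bound in Eq. 16 follows from Eqs. 5 and 15. For the lower bound, let $p$ be optimal for one neuron, put $\sigma=\sigma_p$, and take

$$v=p+\frac{\sigma}{1-q}\,\delta_R .$$

Then $z(v)=\sigma/(1-q)\le t(v)$. The restriction of $vL$ to positive counts is a probability distribution $Q_+$. It is a mixture, with coefficients $1-\sigma$ and $\sigma$, of $pL$ and $L_R$, each conditioned on a positive count. Maximizing $\Psi(sv)$ over $s$ and using the concavity of entropy gives

$$\log a_*\ge H(Q_+)-\int H(L_r)\,dv\ \ge\ I_1-h(\sigma)-\frac{\sigma h(q)}{1-q}.$$

Finally, $h(\sigma)+\sigma\log[1/b(q)]\le\log[1+1/b(q)]$. This proves Eq. 16. ∎

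## 6. Burst noise

For the noise of Eq. 17, every response law on the staircase is a mixture of laws at the interpolation nodes. By data processing, it suffices to use these nodes as inputs.

Let $X$ be the input, $Y$ the vector of counts, and $E$ the set of neurons that fire. Let $S$ equal $X$ when $X$ is an endpoint of a segment. At an intermediate node, let $S$ record only the segment. Denote the total probability of the intermediate nodes by $\gamma$.

The law of $E$ depends only on $S$, so $I(X;E)=I(S;E)$. Next, $H(Y|E)\le\mathbb E|E|\log K$, with equality if the $K$ intermediate nodes of each segment are equally likely. Also, $H(Y|X,E)$ is $\log K$ times the expected number of saturated neurons that fire. Consequently,

$$I_{m,k}=\max_{\text{law of }S}\big[I(S;E)+\gamma(1-\sigma)\log K\big].\tag{S9}$$

Since $I(S;E)\le N\log2$, the optimal $\gamma$ tends to $1$ as $K\to\infty$. Continuity then gives Eq. 18.

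Now put $b=b(q)$ and $\sigma=1/(1+b)$. This choice is admissible because $1-\sigma<b\le1-q$. The divergence of a Bernoulli law from the measure $(1,b)$ is zero at firing probabilities $0$ and $1-q$. At firing probability $1-\sigma$, it is $-\log(1+b)$.

Apply Eq. S3 repeatedly to these Bernoulli neurons. At each step $\zeta=1$ and $\Delta=0$, so Eqs. S4 and S5 preserve the divergences. The resulting measure on firing patterns has mass $1+Nb$. Eq. S1 therefore gives

$$I(S;E)\le\log(1+Nb)-\gamma\log(1+b).$$

If $K^{1-\sigma}\ge1+b$, substitution in Eq. S9 yields $e^{I_{m,k}}\le K^{1-\sigma}(1+Nb)/(1+b)$. For $N=1$, this is attained at $\gamma=1$. This proves Eq. 19.

To obtain polynomial noise, replace $L$ by its Bernstein approximation

$$L^{(d)}_r=\sum_{j=0}^d\binom dj\Big(\frac rR\Big)^j\Big(1-\frac rR\Big)^{d-j}L_{jR/d}.$$

This law has mean $r$, agrees with $L_r$ at $0$ and $R$, and converges uniformly to $L_r$. The counts are bounded, so each $I_{m,k}$ converges as $d\to\infty$. Every new response law on the staircase is a mixture of old ones, so neither $I_{m,k}$ nor $a_*$ increases. Polynomial noise therefore approaches all the extremes in Section III.F. ∎
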